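# A HOMOGENEOUS AND SELF-DUAL LINEAR PROGRAMMING ALGORITHM THAT DECIDES PRIMAL AND DUAL FEASIBILITY SEPARATELY

Claude

*Autonomous unpublished manuscript*

The self-dual embedding of Ye, Todd and Mizuno avoids doubling the dimension of a linear program, but it may fail to tell an unbounded program from one that is infeasible together with its dual. We ask whether this is the price of not doubling. For programs with $m$ inequalities in $n$ nonnegative variables we prove the following.

- Replacing the scalars $\tau$ and $\kappa$ by $2\times2$ positive semidefinite matrices gives a self-dual program with $m+n+4$ variables and no big $M$. Every point in the relative interior of its optimal set decides both primal and dual feasibility.
- For integer data of length $L$, one run of $O(\sqrt{m+n}\,L)$ iterations returns, for each of the two problems, a feasible point or a Farkas certificate. If both problems are feasible, the points are optimal.
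- No self-dual *linear* program of this size can decide both questions when $m$ and $n$ are large. Suppose that its data are affine in the real constraint matrix $A$, and that both answers can be read from each strictly self-complementary solution without consulting $A$. Then, for $m\ge n\ge2$ and suitable right-hand side and cost vectors, it needs $2(m+n)-\min\{m-n,n\}-O(\sqrt n)$ variables. On the other hand, $2(m+n)+3$ variables suffice.

## 1. Introduction.

Let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, and consider the pair

$$\text{(LP)}\qquad \text{minimize } c^Tx\quad\text{subject to } Ax\ge b,\ x\ge0,$$

$$\text{(LD)}\qquad \text{maximize } b^Ty\quad\text{subject to } A^Ty\le c,\ y\ge0.$$

A *primal ray* is an $x\ge0$ with $Ax\ge0$ and $c^Tx<0$. A *dual ray* is a $y\ge0$ with $A^Ty\le0$ and $b^Ty>0$. By Farkas' lemma, a primal ray exists exactly when (LD) is infeasible, and a dual ray exactly when (LP) is infeasible. The *status* of the pair is one of four cases: solvable, (LP) unbounded, (LD) unbounded, or both infeasible.

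Ye, Todd and Mizuno (1994) embed the pair in a self-dual linear program (HLP) with $m+n+2$ variables. A strictly self-complementary solution gives either optimal solutions, or vectors $x,y\ge0$ with $Ax\ge0$, $A^Ty\le0$ and $c^Tx<b^Ty$. In the second case one of $x$ and $y$ is a ray, but the feasibility of the other problem may remain unknown; they give an example after their Corollary 7. Nor do their normalized iterates approach feasibility when (LP) is unbounded. By their Theorem 8, a fixed fraction of the initial residual remains.

Earlier work treats infeasible problems in several ways.

- *Solving further problems.* A second self-dual program settles the status (see Proposition 7), at the cost of a second run or a doubled dimension. For conic programs, Permenter, Friberg and Andersen (2017) solve a sequence of embeddings.
- *Extending the embedding.* There are versions for semidefinite and conic programs (de Klerk, Roos and Terlaky (1997), Nesterov, Todd and Ye (1999), Luo, Sturm and Zhang (2000)), for monotone complementarity problems (Andersen and Ye (1999)), and for first-order methods (e.g., Lu and Tang (2026)). These enlarge the class of problems or algorithms, and keep the alternative between a solution and a certificate that none exists.
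- *Infeasible-start interior-point methods.* Todd (2003) and Karimi and Tunçel (2019) show how these methods find certificates, using strict or approximate notions of infeasibility.
- *Splitting methods.* Differences of iterates yield separate primal and dual certificates (Banjac et al. (2019), Applegate et al. (2024)), but without a bound polynomial in the length of the data.

In this paper we ask whether a single self-dual program of undoubled size can determine the status. It can, if it contains one small nonpolyhedral cone. The resulting algorithm (§§2–4) has these features:

- It needs no regularity assumption and no big $M$.
- Each iteration solves the usual primal-dual system for three right-hand sides, and then a $3\times3$ system.
- The normalized primal iterates approach feasibility whenever (LP) is feasible, whatever the status of (LD), and likewise for the dual iterates.
- For integer data, it stops in $O(\sqrt{m+n}\,L)$ iterations with exact certificates of the status, and with optimal solutions if they exist.

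In §5 we show that linear programs cannot do the same. A self-dual linear program that is affine in $A$, and reveals the status through its strictly self-complementary solutions, needs asymptotically at least $5(m+n)/3$ variables. It needs asymptotically $2(m+n)$ when $A$ is nearly square or very oblong, and this is sharp. (Here $m,n\ge2$.) The obstruction is strict complementarity itself, the property on which (HLP) relies. To our knowledge, neither the construction nor a lower bound of this kind has appeared before.

We write $e$ for a vector of ones, and $P\bullet Q=\operatorname{tr}(P^TQ)$. The norm of a matrix is the Frobenius norm. Iterations are carried out in exact real arithmetic.

## 2. A self-dual artificial program with a matrix homogenizing variable.

To separate the two feasibility questions, it is natural to give $b$ and $c$ their own homogenizing variables:

$$Ax-b\tau_1\ge0,\quad c\tau_2-A^Ty\ge0,\quad b^Ty\ge0,\quad -c^Tx\ge0,\quad (x,y,\tau_1,\tau_2)\ge0. \tag{1}$$

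This system is skew-symmetric, but it contains an optimal pair only when the optimal value is zero. We repair it by placing $\tau_1$ and $\tau_2$ on the diagonal of a matrix

$$T=\begin{pmatrix}\tau_1&\omega\\ \omega&\tau_2\end{pmatrix},$$

in such a way that their ratio can record the optimal value.

Let $\nu=m+n+2$, and put

$$\bar b=b-Ae+e,\qquad \bar c=c-A^Te-e,\qquad \bar Z=\begin{pmatrix}1-b^Te&2\\2&1+c^Te\end{pmatrix}.$$

For a point $z=(x,y,T,\theta)$, define the linear functions

$$
\begin{aligned}
t&=Ax-b\tau_1+\bar b\theta,\\
s&=c\tau_2-A^Ty-\bar c\theta,\\
K&=\begin{pmatrix}b^Ty+2\omega&-\tau_1-\tau_2\\-\tau_1-\tau_2&-c^Tx+2\omega\end{pmatrix}+\bar Z\theta,\\
h&=\bar b^Ty-\bar c^Tx+\bar Z\bullet T.
\end{aligned}\tag{2}
$$

Collect the variables and slacks in the block-diagonal matrices $U=\operatorname{diag}(x,y,T)$ and $W=\operatorname{diag}(s,t,K)$ of order $\nu$. Our artificial program is

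$$\text{(HMP)}\qquad\text{minimize }\nu\theta\quad\text{subject to } U\succeq0,\quad W\succeq0,\quad h=\nu,\quad \theta\text{ free}.$$

The point $z^0=(e,e,I,1)$ is feasible, with $U=W=I$. Replacing $(A,b,c)$ by $(-A^T,-c,-b)$ interchanges (LP) with (LD), $x$ with $y$, $s$ with $t$, and the indices 1 and 2 in $T$ and $K$. We use this symmetry freely.

**PROPOSITION 1.** *Any two points $z$ and $z'$, feasible or not, satisfy*

$$U\bullet W'+U'\bullet W=\theta'h+\theta h'. \tag{3}$$

*Hence* (HMP) *is its own conic dual, and every point satisfies*

$$U\bullet W=\theta h,\qquad \operatorname{tr}U+\operatorname{tr}W=h+\nu\theta. \tag{4}$$

PROOF. By (2),

$$
\begin{aligned}
U\bullet W'-\theta'h={}&(y^TAx'-y'^TAx)+(\tau_1b^Ty'-\tau_1'b^Ty)+(\tau_2'c^Tx-\tau_2c^Tx')\\
&+2\omega'(\tau_1+\tau_2)-2\omega(\tau_1'+\tau_2').
\end{aligned}
$$

The right side changes sign when $z$ and $z'$ are exchanged, which gives (3). Thus the map $z\mapsto(s,t,K,-h)$ is skew-adjoint. The constant term $(0,0,0,\nu)$ of the constraints is also the cost vector, so the program is self-dual. Taking $z'=z$ and $z'=z^0$ gives (4). □

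Let $\mathscr C$ be the cone of points with $\theta=0$, $U\succeq0$ and $W\succeq0$.

**LEMMA 2.** (i) *A point with $T=0$ and $\theta=0$ lies in $\mathscr C$ if and only if*

$$x\ge0,\quad Ax\ge0,\quad c^Tx\le0,\qquad y\ge0,\quad A^Ty\le0,\quad b^Ty\ge0.$$

*For such a point, $K=\operatorname{diag}(b^Ty,-c^Tx)$.*

(ii) *If $z\in\mathscr C$ and $T\ne0$, then $\tau_1,\tau_2>0$, and $x/\tau_1$ and $y/\tau_2$ are optimal for* (LP) *and* (LD).

(iii) *Let $\bar x$ and $\bar y$ be optimal, with value $\zeta$, and let $r>0$ solve $1/r-r=\zeta$. Then $\mathscr C$ contains the point with*

$$x=r\bar x,\qquad y=\bar y/r,\qquad T=\begin{pmatrix}r&1\\1&1/r\end{pmatrix}.$$

PROOF. Part (i) is immediate from (2).

In (ii), equation (4) gives $x^Ts=y^Tt=0$ and $TK=0$. Also $K_{12}=-\operatorname{tr}T\ne0$. If $\tau_2=0$, then $T=\operatorname{diag}(\tau_1,0)$ and $(TK)_{12}=\tau_1K_{12}\ne0$, a contradiction. So $\tau_2>0$, and likewise $\tau_1>0$. Now $x/\tau_1$ and $y/\tau_2$ are feasible and complementary.

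In (iii) we have $s,t\ge0$ and $T\succeq0$, and

$$K=\begin{pmatrix}\zeta/r+2&-r-1/r\\-r-1/r&2-\zeta r\end{pmatrix}=\Big(r+\frac1r\Big)\begin{pmatrix}1/r&-1\\-1&r\end{pmatrix}\succeq0.\qquad\square$$

**THEOREM 3.** (HMP) *has optimal value zero, and the value is attained. Let $z$ lie in the relative interior of its optimal set.*

(i) *The pair* (LP), (LD) *is solvable if and only if $T\ne0$. In that case $x/\tau_1$ and $y/\tau_2$ are optimal.*

(ii) *Suppose that $T=0$. Then* (LP) *is infeasible if and only if $y$ is a dual ray, and* (LD) *is infeasible if and only if $x$ is a primal ray.*

PROOF. By Lemma 2, $\mathscr C$ contains a point with $\operatorname{tr}T>0$ if the pair is solvable, a point with $K_{11}>0$ if (LP) is infeasible, and a point with $K_{22}>0$ if (LD) is infeasible. By (4), each such point can be scaled to have $h=\nu$, and every feasible point has $\theta\ge0$. So the optimal set is the nonempty set $\{z\in\mathscr C:h=\nu\}$.

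The linear functions $\operatorname{tr}T$, $K_{11}$ and $K_{22}$ are nonnegative on this set. If one of them is positive somewhere on it, then it is positive throughout the relative interior. Lemma 2 now gives (i) and (ii). □

## 3. An interior-point algorithm for solving (HMP).

Let $\mathscr N$ be the set of feasible points with $U,W\succ0$ and $\theta\le1$ at which the eigenvalues $\lambda_1,\dots,\lambda_\nu$ of $UW$ satisfy

$$\sum_i(\lambda_i-\theta)^2\le\theta^2/16.$$

Clearly $z^0\in\mathscr N$. Starting there, we take short steps in the direction of Nesterov and Todd (1998).

*Iteration.* Given $z\in\mathscr N$, let $G$ be a Nesterov–Todd scaling. This is a nonsingular matrix, with the block structure of $U$, such that $G^{-1}UG^{-T}=G^TWG=:V$. Put $\theta^+=(1-1/(4\sqrt\nu))\theta$. Find $dz$ such that

$$dh=0,\qquad D_U+D_W=\theta^+V^{-1}-V, \tag{5}$$

where $D_U=G^{-1}(dU)G^{-T}$ and $D_W=G^T(dW)G$. Replace $z$ by $z+dz$.

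The analysis is standard (see de Klerk (2002)), and we include it for completeness.

**LEMMA 4.** *System* (5) *has a unique solution. The point $z+dz$ lies in $\mathscr N$, and its last coordinate is $\theta^+$.*

PROOF. If $dh=0$, then $D_U\bullet D_W=0$ by (4). If also $D_U+D_W=0$, then $dU=dW=0$, and (4) gives $d\theta=0$. So the square system (5) is nonsingular.

The eigenvalues of $V^2$ are the $\lambda_i$. Therefore

$$\|D_U\|^2+\|D_W\|^2=\sum_i\frac{(\theta^+-\lambda_i)^2}{\lambda_i}\le\frac{(\theta/4+\theta/4)^2}{3\theta/4}=\frac\theta3.$$

Thus the symmetric part $S$ of $D_UD_W$ has $\|S\|\le\theta/6\le\theta^+/4$.

For $0\le\gamma\le1$, the symmetric part of $P_\gamma=(V+\gamma D_U)(V+\gamma D_W)$ is

$$(1-\gamma)V^2+\gamma\theta^+I+\gamma^2S\succ0.$$

So both factors stay nonsingular, and hence positive definite. The new product $UW$ is similar to $P_1$, whose trace is $\nu\theta^+$. By (4), the new last coordinate is $\theta^+$. Finally, the new eigenvalues satisfy

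$$\sum_i(\lambda_i^+-\theta^+)^2=\operatorname{tr}\big((P_1-\theta^+I)^2\big)\le\|S\|^2.\qquad\square$$

## 4. Analysis of the output.

For (HLP), the homogenizing variable either stays bounded away from zero or is of order $\theta$. Here a third rate occurs.

Write $f\lesssim g$ if $f\le Cg$ on $\mathscr N$, where $C$ depends only on the data. Write $f\asymp g$ if $f\lesssim g\lesssim f$. For integer data, every such constant in this section is $2^{O(L)}$. Indeed, the rays, feasible points and strictly complementary solutions that we use can be chosen with nonzero entries between $2^{-O(L)}$ and $2^{O(L)}$, and the number $r$ of Lemma 2 obeys the same bounds.

**THEOREM 5.** *On $\mathscr N$, the diagonal entries of $T$ have the following orders, in the sense of $\asymp$.*

| Status | $\tau_1$ | $\tau_2$ |
|---|---|---|
| solvable | $1$ | $1$ |
| (LP) unbounded | $\theta^{1/3}$ | $\theta$ |
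| (LD) unbounded | $\theta$ | $\theta^{1/3}$ |
| both infeasible | $\theta$ | $\theta$ |

*In particular, the residual $\bar b\theta/\tau_1$ of $(x,t)/\tau_1$ tends to zero with $\theta$ whenever* (LP) *is feasible, and similarly for* (LD).

PROOF. By (4), all entries of $U$ and $W$ are at most $2\nu$ in absolute value. Since $\lambda_i\ge3\theta/4$, we have $W\succeq\frac34\theta U^{-1}$ and $U\succeq\frac34\theta W^{-1}$. Using $(T^{-1})_{ii}\ge1/\tau_i$, we get

$$\tau_iK_{ii}\ge3\theta/4,\qquad\text{and so}\qquad\tau_i\gtrsim\theta\qquad(i=1,2). \tag{6}$$

For a fixed $z'\in\mathscr C$, equation (3) reads $U\bullet W'+U'\bullet W=\theta h'$, and both terms are nonnegative. Hence $U^{-1}\bullet U'$ and $W^{-1}\bullet W'$ are at most $4h'/3$, and

$$T\bullet K'\le\theta h',\qquad U'\preceq\tfrac43h'U,\qquad W'\preceq\tfrac43h'W. \tag{7}$$

If the pair is solvable, the point of Lemma 2(iii) gives $\tau_1,\tau_2\gtrsim1$. If (LD) is infeasible, a primal ray gives a point with $K'=\operatorname{diag}(0,K'_{22})\ne0$, so $\tau_2\lesssim\theta$. By symmetry, it remains to estimate $\tau_1$ when (LP) is unbounded.

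Let $\hat x$ be feasible, with slack $\hat t=A\hat x-b$. From (2),

$$K_{11}+\hat x^Ts+\hat t^Ty=2\omega+\tau_2c^T\hat x+\theta(\bar Z_{11}-\bar c^T\hat x)\lesssim\sqrt{\tau_1\theta}, \tag{8}$$

because $\omega^2\le\tau_1\tau_2$ and $\tau_2\lesssim\theta\lesssim\tau_1$. The three terms on the left are nonnegative. With (6), this yields $\theta\lesssim\tau_1\sqrt{\tau_1\theta}$, that is, $\tau_1\gtrsim\theta^{1/3}$.

For the opposite bound, note that $K_{12}=2\theta-\tau_1-\tau_2$ and $K_{12}^2\le K_{11}K_{22}\lesssim\sqrt{\tau_1\theta}$. Therefore

$$\tau_1\le|K_{12}|+2\theta\lesssim(\tau_1\theta)^{1/4},$$

which gives $\tau_1\lesssim\theta^{1/3}$. □

*Termination.* Like Ye, Todd and Mizuno, we finish with least-squares projections. We use two thresholds, so that one iterate supplies both a feasible point and a ray.

Put $\xi=(x,t)$ and $\sigma=(s,y)$. Then $\xi_j\sigma_j\asymp\theta$ for all $j$, and

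$$[A,-I]\,\xi=b\tau_1-\bar b\theta,\qquad[I,A^T]\,\sigma=c\tau_2-\bar c\theta.$$

For an index set $J$ and a scalar $\rho$, let $P(J,\rho)$ be the point nearest to $\xi$ that is supported in $J$ and solves $[A,-I]\xi'=\rho b$, if such points exist. Define $Q(J,\rho)$ in the same way from $\sigma$ and the system $[I,A^T]\sigma'=\rho c$. With $B=\{j:\xi_j\ge\sigma_j\}$, form

$$
\begin{aligned}
\xi^f&=P(B,\tau_1)/\tau_1,&\qquad \xi^r&=P(\{j:\xi_j\ge\theta^{1/6}\},0),\\
\sigma^f&=Q(B^c,\tau_2)/\tau_2,&\qquad \sigma^r&=Q(\{j:\sigma_j\ge\theta^{1/6}\},0).
\end{aligned}
$$

Stop when both of the following hold:

- $\xi^f\ge0$, or the $y$-part of $\sigma^r$ is a dual ray;
- $\sigma^f\ge0$, or the $x$-part of $\xi^r$ is a primal ray.

**THEOREM 6.** *The algorithm stops for all real data. For integer data of length $L$, it stops within $O(\sqrt{m+n}\,L)$ iterations. It returns a feasible point of* (LP) *or a dual ray, and also a feasible point of* (LD) *or a primal ray. If it returns two feasible points, they are optimal.*

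PROOF. The output is correct by construction, since $\xi^f$ and $\sigma^f$ have disjoint supports. By Lemma 4 and symmetry, it suffices to prove claims (a) and (b) below for all sufficiently small $\theta$. For integer data, the threshold will be $2^{-O(L)}$.

We use two standard facts. A solvable pair has optimal solutions whose supports partition the indices (Goldman and Tucker (1956)). Also, projection onto a consistent linear system moves a point by at most a constant times its residual; for our systems with integer data, Cramer's rule bounds the constant by $2^{O(L)}$.

(a) *If* (LP) *is feasible, then $\xi^f$ exists and is nonnegative.*

Suppose first that the pair is solvable, and let $(\hat\xi,\hat\sigma)$ be a strictly complementary optimal pair. Lemma 2(iii) and (7) give $\xi_j\gtrsim1$ on the support of $\hat\xi$, and $\sigma_j\gtrsim1$ elsewhere.

Suppose instead that (LP) is unbounded, and let $(\hat\xi,\hat\sigma)$ be a strictly complementary optimal pair for the data $(A,b,0)$. Then $b^T\hat y=0$, so $(0,\hat y,0,0)\in\mathscr C$. By (7), $\sigma_j\gtrsim1$ off the support of $\hat\xi$. By (8), $\hat\xi^T\sigma\lesssim\theta^{2/3}$. Thus $\sigma_j\lesssim\theta^{2/3}$ and $\xi_j\gtrsim\theta^{1/3}$ on that support.

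In both cases, for small $\theta$, the set $B$ is the support of $\hat\xi$, and $\xi_j\lesssim\theta$ off $B$. The system defining $P(B,\tau_1)$ is solved by $\tau_1\hat\xi$, so the projection exists and moves $\xi$ by $\lesssim\theta$. Since $\xi_j\gtrsim\theta^{1/3}$ on $B$, it is nonnegative.

(b) *If* (LD) *is infeasible, then $\xi^r$ gives a primal ray.*

By Theorem 5, all entries of $T$ are $\lesssim\theta^{1/3}$ in absolute value. Let $(\hat\xi,\hat\sigma)$ be a strictly complementary optimal pair for the data $(A,0,0)$. A primal ray, with its slack, is also optimal for these data. Adding a large multiple of it to $\hat\xi$, we may assume that $c^T\hat x<0$.

Apply (7) to $(\hat x,0,0,0)\in\mathscr C$. This gives $\xi_j\gtrsim1$ on the support of $\hat\xi$, and $K_{22}\gtrsim1$. Hence, for small $\theta$,

$$-c^Tx=K_{22}-2\omega-\bar Z_{22}\theta\gtrsim1.$$

Moreover, $\hat\sigma^T\xi=\hat y^T(\bar b\theta-b\tau_1)\lesssim\theta^{1/3}$, so $\xi_j\lesssim\theta^{1/3}$ off the support of $\hat\xi$. For small $\theta$, the threshold $\theta^{1/6}$ therefore selects exactly this support. The projection moves $\xi$ by $\lesssim\theta^{1/3}$, so it preserves nonnegativity and the sign of $c^Tx$. □

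## 5. A lower bound for artificial linear programs.

Fix $b$ and $c$. A *linear self-dual embedding of order $N$* is a family of programs

$$\text{minimize } q(A)^Tu\quad\text{subject to } w=M(A)u+q(A),\quad u_i,w_i\ge0\ \ (i\in\mathcal I),\quad w_i=0\ \ (i\notin\mathcal I),$$

one for each $A\in R^{m\times n}$, all of them feasible. Here $M(A)$ is skew-symmetric of order $N$, the maps $M$ and $q$ are affine, and $\mathcal I$ is a fixed index set. The dependence on $b$ and $c$ is unrestricted.

Each of these programs has a *strictly self-complementary solution*, that is, a feasible $(u,w)$ with $u_iw_i=0$ and $u_i+w_i>0$ for all $i\in\mathcal I$. One is obtained by averaging a strictly complementary primal-dual pair.

Call the embedding *complete* if no $(u,w)$ is a strictly self-complementary solution for two matrices of different status. Equivalently, some rule finds the status from $b$, $c$ and any such solution. The rule may be arbitrarily complicated, and it need not produce certificates.

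**PROPOSITION 7.** *For all $b$ and $c$, there is a complete linear self-dual embedding of order $2(m+n)+3$.*

PROOF. Take $q=0$, and form the direct sum of (1) with the system

$$Ax'-b\tau\ge0,\quad c\tau-A^Ty'\ge0,\quad b^Ty'-c^Tx'\ge0,\quad(x',y',\tau)\ge0.$$

Consider a strictly self-complementary solution. If $\tau>0$, it gives an optimal pair. If $\tau=0$, then $x'$ or $y'$ is a ray, so the pair is not solvable. In that case $\tau_1>0$ shows that (LP) is unbounded, and $\tau_2>0$ shows that (LD) is unbounded. If $\tau_1=\tau_2=0$, strict complementarity makes both $x$ and $y$ rays. □

**THEOREM 8.** *There is an absolute constant $C$ with the following property. Let $m\ge n\ge2$, $b=(1,-1,0,\dots,0)^T$ and $c=-e$. Then every complete linear self-dual embedding has order*

$$N\ge2(m+n)-\min\{m-n,\,n\}-C\sqrt n.$$

The case $n\ge m\ge2$ follows by symmetry. Note that $\min\{m-n,n\}\le(m+n)/3$.

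The idea is that a strictly self-complementary solution remains one under every change of $A$ that preserves $N$ linear equations. To certify unboundedness, these equations must nearly determine the products of $A$ with a ray and with a feasible point. This takes about $2m$ equations. Skew-symmetry then limits how far the variables that store the two vectors can overlap with the multipliers of those equations.

We use the following instances. For $\Xi\in R^{2\times(n-2)}$ with positive entries, and $A_2\in R^{m\times(n-2)}$, put

$$A=\big[\,[0,b]-A_2\Xi^T,\ A_2\,\big]. \tag{9}$$

Let $x^1$ and $x^2$ be the transposed rows of $[I,\Xi]$. Then $Ax^1=0$ and $Ax^2=b$, so (LP) is unbounded.

Call $A$ *hard* if $[b,A_2]$ has rank $n-1$ and has a left null vector $y^0>0$. In that case $A^Ty^0=0$, and $x^1$ spans the null space of $A$. The parameters $(\Xi,A_2)$ of hard instances form an open set. This set is nonempty, since $b$ can be extended to $n-1$ independent vectors orthogonal to $e$.

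**LEMMA 9.** *Let $m\ge66$, and let $A$ be hard. Let $E$ be a subspace of $R^{m\times n}$ with $\dim E\le4m$, and suppose that* (LP) *is unbounded for every matrix in $A+E^\perp$. Then there is a subspace $Y_0\subset R^m$ of dimension at least $m-52$ such that $y(x^1)^T\in E$ and $y(x^2)^T\in E$ for all $y\in Y_0$.*

PROOF. Call $x\in R^n$ *heavy* if $\{y:yx^T\in E\}$ has dimension at least $m-13$. Five independent heavy vectors would give $\dim E\ge5(m-13)>4m$. So the span $H$ of the heavy vectors has dimension at most 4. It is enough to show that $x^1,x^2\in H$, since $Y_0$ can then be taken as the intersection of the subspaces belonging to a heavy basis of $H$. Suppose that this fails.

Put $E_y=\{x:yx^T\in E\}$, and note that

$$\{\Delta^Ty:\Delta\in E^\perp\}=E_y^\perp. \tag{10}$$

Let $Y=(AH)^\perp$. This subspace contains $y^0$ and has dimension at least $m-4$. We first find a nonempty, relatively open set $\Omega$ of positive vectors, in a translate of $Y$, on which $E_y\not\subset H$.

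*Case 1: $x^1\notin H$.* Then $A$ is injective on $H$, so the solutions of $A^Ty-c\in H^\perp$ form a translate of $Y$. Let $\Omega$ consist of the positive solutions, which exist because $y^0\in Y$. If $y\in\Omega$ and $E_y\subset H$, then (10) gives $\Delta\in E^\perp$ with $(A+\Delta)^Ty=c$. So (LD) is feasible for $A+\Delta$, contrary to the hypothesis.

*Case 2: $x^1\in H$ and $x^2\notin H$.* Then $b\notin AH$, so $\Omega=\{y\in Y:y>0,\ b^Ty>0\}$ is nonempty. If $y\in\Omega$ and $E_y\subset H$, then (10) gives $\Delta\in E^\perp$ with $(A+\Delta)^Ty=0$. So $y$ is a dual ray for $A+\Delta$, again contrary to the hypothesis.

Next we differentiate, a device familiar from the theory of locally linearly dependent operators (cf. Brešar and Šemrl (1999)). The space $E_y$ is the kernel of a matrix that depends linearly on $y$. Choose $\bar y\in\Omega$ at which this matrix has maximal rank, and choose $\bar x\in E_{\bar y}\setminus H$. Near $\bar y$ in $\Omega$, there is a smooth map $x(y)\in E_y$ with $x(\bar y)=\bar x$.

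Choose a subspace $Y'\subset Y$ of dimension $k\ge m-5$ that does not contain $\bar y$. Let $J$ be the derivative of $x(\cdot)$ at $\bar y$, restricted to $Y'$, and let $\rho$ be its rank. Differentiating $yx(y)^T\in E$ once and twice gives, for $\eta,\eta'\in Y'$,

$$\eta\bar x^T+\bar y(J\eta)^T\in E,\qquad \eta(J\eta')^T+\eta'(J\eta)^T\in E+\{\bar yx^T:x\in R^n\}. \tag{11}$$

Take a basis of $Y'$ that extends a basis of $\ker J$. It shows that the matrices in the second relation span a space of dimension

$$\rho(\rho+1)/2+(k-\rho)\rho\ge k\rho/2.$$

Their columns lie in $Y'$, so this space meets $\{\bar yx^T:x\in R^n\}$ only in zero. Hence $k\rho/2\le4m$, which forces $\rho\le8$.

By the first relation in (11), $\eta\bar x^T\in E$ for all $\eta\in\ker J$, and $\dim\ker J\ge m-13$. So $\bar x$ is heavy, although $\bar x\notin H$. This is a contradiction. □

**LEMMA 10.** *Let $\alpha:\Lambda\to R^{m\times2}$ and $\beta:\Lambda\to R^{2\times l}$ be linear maps on a vector space $\Lambda$. Suppose that all the products $\alpha(z)\beta(z)$ lie in a subspace $F$. Let $r$ be a positive integer with $r^2>\dim F$. If both maps have rank at least $4r$, then*

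$$\operatorname{rank}\alpha<m+3r,\qquad\operatorname{rank}\beta<l+3r.$$

PROOF. By transposition it suffices to prove the first bound. Suppose that $\operatorname{rank}\alpha\ge m+3r$. Then, for each nonzero $\lambda\in R^2$, the map $z\mapsto\alpha(z)\lambda$ has rank at least $3r$.

Choose $z_1,\dots,z_r$ in turn, so that $\beta(z_i)$ has a row outside the span of the rows of $\beta(z_1),\dots,\beta(z_{i-1})$. This is possible because the matrices with both rows in that span form a space of dimension at most $4(i-1)<4r$. Then choose $p_i\in R^l$ with $\beta(z_j)p_i=0$ for $j<i$, and $\beta(z_i)p_i\ne0$.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $2r$ columns of the matrices $\alpha(z_i)$. By polarization, $\alpha(z)\beta(z_i)+\alpha(z_i)\beta(z)\in F$ for all $z$. Hence

$$F_i:=\sum_{j\le i}\Pi\,\alpha(\Lambda)\,\beta(z_j)\subset\Pi F.$$

Right multiplication by $p_i$ annihilates $F_{i-1}$, and it maps $F_i$ onto a space of dimension at least $3r-2r=r$. Thus $\dim F\ge\dim F_r\ge r^2$, a contradiction. □

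PROOF OF THEOREM 8. We may assume that $m\ge66$ and $N\le2(m+n)$, since otherwise the bound holds for large $C$.

*Step 1: the equations fixed by a solution.* Put

$$\tilde M(A)=\begin{pmatrix}M(A)&q(A)\\-q(A)^T&0\end{pmatrix}.$$

Extend a strictly self-complementary solution by $u_{N+1}=1$ and $w_{N+1}=0$. Then $\tilde M(A)u=w$, and $u_iw_i=0$ for all $i$.

Define an alternating bilinear map $\Phi:R^{N+1}\times R^{N+1}\to R^{m\times n}$ by

$$\Phi(v,v')\bullet\Delta=v^T\big(\tilde M(\Delta)-\tilde M(0)\big)v'\qquad\text{for all }\Delta.$$

Let $A$ be hard, and let $E=\Phi(R^{N+1},u)$. Since $\Phi(u,u)=0$, we have $\dim E\le N\le4m$. For $\Delta\in E^\perp$ we have $\tilde M(A+\Delta)u=w$, so the same solution is strictly self-complementary for $A+\Delta$. By completeness, Lemma 9 applies to $E$.

Split $\Phi=[\Phi_1,\Phi_2]$ after its second column, and put

$$\Psi=\Phi_2-\Phi_1\Xi,\qquad \mathscr V=\{v:\Psi(v,u)=0\},\qquad F=\Psi(R^{N+1},u),\qquad a(v)=\Phi_1(v,u).$$

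Thus $v\in\mathscr V$ exactly when $\Phi(v,u)=a(v)[I,\Xi]$. By Lemma 9, $a(\mathscr V)$ contains every $m\times2$ matrix with columns in $Y_0$. Consequently

$$\dim a(\mathscr V)\ge2m-104,\qquad \dim F=N+1-\dim\mathscr V\le2n+105. \tag{12}$$

This already proves the theorem for $n=2$, so let $n\ge3$.

*Step 2: moving the instance.* We use the following fact: a semialgebraic set whose projection has an interior point contains the graph of a $C^1$ map on a nonempty open set. It follows from definable choice and $C^1$ cell decomposition (van den Dries (1998), Chapters 6 and 7).

So we can choose $u$ as a $C^1$ function of $(\Xi,A_2)$ on an open set of hard instances. After shrinking this set, we may assume that the support of $u$ and the dimension of $\mathscr V$ are constant. Fix a point of the set. Let $\dot u(D,\Delta_2)$ be the derivative of $u$ there in the direction $(D,\Delta_2)$, and define the vector spaces

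$$\Gamma=\{(\dot u(D,\Delta_2),D)\},\qquad \Gamma_0=\{\dot u(0,\Delta_2)\},\qquad \Lambda=\{(g,D)\in\Gamma:g\in\mathscr V\}.$$

Then $\dim\Gamma=\dim\Gamma_0+2(n-2)$.

Every $v\in\mathscr V$ extends locally to a $C^1$ solution of $\Phi_2(v,u)-\Phi_1(v,u)\Xi=0$. Differentiating this equation gives

$$\Psi(v,g)-a(v)D\in F\qquad\text{for all }v\in\mathscr V,\ (g,D)\in\Gamma. \tag{13}$$

Next, differentiate $\tilde M(A)u=w$ in a direction $(0,\Delta_2)$. By (9), the derivative of $A$ is $[-\Delta_2\Xi^T,\Delta_2]$. Multiply by $g^T$, where $(g,D)\in\Gamma$. The vector $g$ vanishes off the support of $u$, while the derivative of $w$ vanishes on it. Hence

$$\Psi(g,u)\bullet\Delta_2=-g^T\tilde M(A)\,\dot u(0,\Delta_2)\qquad\text{for all }\Delta_2.$$

So $g\in\mathscr V$ whenever $g$ is orthogonal to $\tilde M(A)\Gamma_0$. This is at most $\dim\Gamma_0$ linear conditions, and therefore

$$\dim\Lambda\ge2(n-2). \tag{14}$$

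*Step 3: counting dimensions.* On $\Lambda$, define $\alpha(g,D)=a(g)$ and $\beta(g,D)=D$. Since $\Psi$ is alternating, (13) with $v=g$ shows that $\alpha(z)\beta(z)\in F$ for all $z\in\Lambda$.

The quotient $\Gamma/\Lambda$ embeds in $R^{N+1}/\mathscr V$, and it maps onto $R^{2\times(n-2)}/\beta(\Lambda)$. Hence

$$N+1-\dim\mathscr V\ge2(n-2)-\operatorname{rank}\beta. \tag{15}$$

The map $(g,D)\mapsto g$ sends $\ker\alpha$ into the kernel of $a$ on $\mathscr V$. We claim that its own kernel has bounded dimension. If $(0,D)\in\Gamma$, then (13) gives $a(\mathscr V)D\subset F$. So $F$ contains $yd^T$ for every $y\in Y_0$ and every row $d^T$ of $D$. The rows of all such $D$ therefore span a space of dimension at most $\dim F/(m-52)$, which is $O(1)$ by (12). This proves the claim, and it follows that

$$\dim\mathscr V\ge2m+\dim\Lambda-\operatorname{rank}\alpha-O(1). \tag{16}$$

Adding (15) and (16), we get

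$$N\ge2(m+n)-\delta-O(1),\qquad\text{where }\delta=\operatorname{rank}\alpha+\operatorname{rank}\beta-\dim\Lambda.$$

Note that $\delta$ is at most each of the two ranks. Let $r=\lfloor\sqrt{2n+105}\rfloor+1$. If either rank is below $4r$, then $\delta<4r$. Otherwise Lemma 10 applies with $l=n-2$. It gives $\delta<n+3r$ and, with (14), $\delta<m-n+6r+2$. In all cases $\delta\le\min\{m-n,n\}+O(\sqrt n)$. □

## 6. Further discussion.

*Implementation.* Since $d\theta=\theta^+-\theta$ is known in advance, the scalar blocks of (5) form a system for $(dx,dy)$ with the usual matrix

$$\begin{pmatrix}\operatorname{diag}(s/x)&-A^T\\A&\operatorname{diag}(t/y)\end{pmatrix}.$$

Its right-hand side is a known vector plus $(-c\,d\tau_2,\ b\,d\tau_1)$. Three solves express $(dx,dy)$ in terms of $dT$, and the last block of (5) is then a $3\times3$ system for $dT$. This system is nonsingular by the argument of Lemma 4, because $d\theta=0$ also implies $D_U\bullet D_W=0$. We make no claim about practical speed compared with two runs on linear embeddings.

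*Why* (HMP) *escapes the lower bound.* When exactly one of (LP) and (LD) is infeasible, every optimal solution of (HMP) has $T=0$ and $\operatorname{rank}K\le1$. So strict complementarity fails, which is what allows the rate $\theta^{1/3}$.

For tall matrices such a failure is unavoidable. Consider a self-dual semidefinite embedding, affine in $A$, whose relative-interior optimal solutions determine the status. A strictly complementary solution remains in the relative interior of the optimal set under every change of $A$ that preserves its equations. If a hard instance with $m\ge66$ has such a solution, then Step 1 shows that the embedding has at least $2m-104$ scalar variables.

*Semidefinite programs.* Let $x$ and $y$ range over products of semidefinite cones, with $e$ the identity and $\nu$ the order of $U$. Proposition 1, Lemma 2, Lemma 4, (6) and (7) keep their proofs, provided that "optimal" is read as "feasible and complementary." The iterates are bounded, and their limit points lie in $\mathscr C$. By (7) and Lemma 2, every limit point supplies a complementary pair if one exists, a primal ray if one exists, and a dual ray if one exists.

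Moreover, $\theta/\tau_1\to0$ if and only if there is no dual ray. Indeed, a dual ray gives $\tau_1\lesssim\theta$ by (7). If there is none, every limit point has $\tau_1>0$ or $K_{11}=0$, and $\theta/\tau_1\le4K_{11}/3$ by (6). The symmetric statement holds for $\tau_2$. Thus the iterates of each problem approach feasibility unless that problem is strongly infeasible.

*What remains open.* Theorem 8 and Proposition 7 agree to leading order when $m/n$ tends to 1 or to infinity. For intermediate ratios, the leading terms differ by a factor of at most $6/5$. The theorem does not cover embeddings that are not affine in $A$, or rules that need a particular optimal solution, such as the analytic center.
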